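# What the Reduce Step of Parallel SGD Can Recover

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel stochastic gradient descent runs $k$ independent chains with a fixed learning rate $\eta$ and averages their final iterates. We ask whether some other function of these iterates does better, and we determine the minimax excess risk over all such functions. For strongly convex losses with Lipschitz gradients the answer depends on the dimension. On the line it is $\Theta(\eta k^{-2/5}+\eta^2)$, attained by a mode estimator, while averaging stays at $\Theta(\eta)$. In every dimension $d\ge2$ it is $\Theta(\eta)$ for all $k$, because there are two problems with *exactly* the same stationary distribution whose minimizers are order $\sqrt\eta$ apart. The same construction shows that averaging is optimal for $d\ge 2$ under any Lipschitz bound on the Hessian. The $\Theta(\eta)$ barrier disappears if the covariance of the gradient noise is known up to a scalar.

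## 1 Introduction

The algorithm of Zinkevich, Weimer, Smola and Li [1] has two stages. In the map stage, each machine runs SGD until its parameter is essentially a sample from a stationary distribution $D_\eta^*$. In the reduce stage, a master averages these samples. With many machines the master learns the whole of $D^*_\eta$, yet it uses only the mean, which is biased. Could a better reducer read the minimizer off the shape of the distribution?

> **Algorithm 1** ParallelSGD with reducer $R$
>
> On each machine $j\le k$, take $T$ SGD steps from $0$ with rate $\eta$, sampling losses independently. Call the result $v_j$.
>
> **return** $R(v_1,\dots,v_k)$

The bias of the mean is well understood. For sufficiently smooth losses it has order $\eta$ [2]. With only a Lipschitz gradient, as assumed in [1], it can have order $\sqrt\eta$ [3, 4]. Extrapolating between two learning rates removes the leading term under further assumptions [2, 4]. The lower bounds in these papers concern the mean and leave other reducers open.

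Lower bounds for all distributed first-order methods are proved in [5], in a dimension that grows with the computational budget. In fixed dimension there are one-round protocols whose error tends to zero as $k\to\infty$ [6], but they send specially designed messages. Neither result tells us what the outputs of SGD contain.

The closest ideas come from diffusion models. Anisotropic noise creates a stationary current, which can move the most likely parameter away from the minimizer [7]. With known noise, a gradient drift is determined by its invariant law, while a general drift need not be [8]. Rescaling drift and noise together preserves the law [9], but it also preserves the minimizer. To defeat every reducer we need different minimizers, convex individual losses, and equal laws at a positive learning rate. Any discretization error could be detected by enough machines.

Our results are as follows, with the problem constants suppressed. Every entry is tight.

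| Setting | Averaging | Best reducer (this paper) |
|---|---|---|
| $d=1$, Lipschitz gradient | $\eta$ | $\eta k^{-2/5}+\eta^2$ |
| $d\ge2$, Lipschitz gradient | $\eta$ | $\eta$ |
| $d\ge2$, Lipschitz Hessian | $\eta/k+\eta^2$ | $\eta/k+\eta^2$ |

## 2 Formalism

We state the results here and prove them in the appendices. The argument has three parts.

- On the line, stationarity forces a suitably smoothed version of $D^*_\eta$ to peak within a few step lengths of the minimizer.
- In the plane, we find two gradient diffusions with the same invariant density. One has a current passing through the mode, which displaces its minimizer.
- We discretize both diffusions and cancel the error exactly, by modifying a sequence of increasingly rare losses.

### 2.1 Problems and Reducers

**Definition 1** *A problem is a probability distribution over losses $c^i:\mathbf R^d\to\mathbf R$, each of which is $\lambda$-strongly convex, has a $\kappa\lambda$-Lipschitz gradient, and satisfies $\|\nabla c^i(0)\|\le G$. Its risk is $c=\mathbf E c^i$, with minimizer $w^*$. The class $\mathcal P_d(M)$ consists of the problems for which $\nabla^2c$ is $M$-Lipschitz, where $M=\infty$ imposes no condition. We study*
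$$\mathcal E_d(M)=\inf_R\ \sup_{\mathcal P_d(M)}\ \mathbf E\big[c(R(v_1,\dots,v_k))-c(w^*)\big].$$

The reducer may be randomized and may depend on all the parameters. The class $\mathcal P_d(\infty)$ contains the regularized problems of [1]. Conversely, on a ball containing all iterates, our unregularized losses have gradients bounded by $\kappa G$.

Throughout, $\kappa\ge5$ is fixed, and constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$. We write $\tau=\eta\lambda$ and $\epsilon=\sqrt\tau$, and assume
$$\tau\le\tau_0(\kappa),\qquad T\ge 8\tau^{-1}\ln(k/\tau), \tag{1}$$
with $\tau_0$ small enough. Up to a constant, this is the running time prescribed in [1, Theorem 12].

It is convenient to use *standard units*: $x=w/s$ with $s=G\sqrt{\eta/\lambda}$, and $F^i(x)=c^i(sx)/(\eta G^2)$. A step is then $\phi(x)=x-\tau\nabla F^i(x)$. A problem is exactly a distribution over gradient maps with
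$$(1-\kappa\tau)I\preceq D\phi\preceq(1-\tau)I,\qquad\|\phi(0)\|\le\epsilon. \tag{2}$$
The bound $M$ becomes $\mu=MG\sqrt{\eta/\lambda^3}$. The maps are uniform contractions, so there is a unique stationary law, as in [1, Theorem 8]. Let $X$ have this law, and let $x^*$ minimize $F=\mathbf EF^i$.

**Lemma 2** *The iterates, $X$ and $x^*$ lie in the ball of radius $1/\epsilon$, on which $\|\nabla F^i\|\le2\kappa/\epsilon$. We have $\mathbf E\|X-x^*\|^2\le2\kappa^2$. The $T$th iterate can be coupled to lie within $(\tau/k)^7$ of $X$. Averaging has excess risk $O(1/k+\min\{1,\mu^2\})$ in standard units.*

These are standard estimates, proved in Appendix A for completeness.

### 2.2 The Mode on the Line

With $\operatorname{sinc}t=\sin t/t$, define
$$K(t)=\operatorname{sinc}^4(t-\tfrac\pi4)+\operatorname{sinc}^4(t+\tfrac\pi4),\qquad K_\ell(t)=K(t/\ell)/\ell.$$

**Theorem 3** *There are constants $C_1,C_2\ge1$ with the following property. Let $d=1$ and $C_1\epsilon\le\ell\le2$. Put $f(y)=\mathbf EK_\ell(X-y)$ and $f_{\max}=\max f$. Then $f_{\max}\gtrsim1$, and*
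$$f_{\max}-f(y)\gtrsim f_{\max}\min\{1,(y-x^*)^2\}\quad\text{whenever }|y-x^*|\ge2C_2\ell.$$

The law of $X$ need not have a density, and the noise may be degenerate or supported on a lattice. The theorem suggests a kernel mode estimator [10].

> **Algorithm 2** ModeReduce$(v_1,\dots,v_k)$
>
> Set $\ell=k^{-1/5}+C_1\epsilon$ and $\bar v=\frac1k\sum_jv_j$.
>
> **return** a maximizer of $\sum_jK_\ell((v_j-w)/s)$ over $|w-\bar v|\le4\kappa s$

**Theorem 4** *On $\mathcal P_1(\infty)$, Algorithm 2 has excess risk $O(\eta G^2(k^{-2/5}+\eta\lambda))$.*

Both theorems are proved in Appendix B.

### 2.3 Twins in the Plane

Call two problems *twins* if they have the same $D_\eta^*$. By Theorem 3, twins on the line have minimizers within $O(\eta G)$ of each other. In the plane the distance can be comparable to the width of the distribution.

**Theorem 5** *For $d\ge2$ and $M\in[0,\infty]$, the class $\mathcal P_d(M)$ contains twins whose minimizers are at distance*
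$$\gtrsim\min\{G\sqrt{\eta/\lambda},\ \eta MG^2/\lambda^2\}.$$

The construction occupies Appendices C and D. The two noise covariances have different shapes, and the next result shows that this matters.

**Theorem 6** *Fix $d$ and a positive semidefinite matrix $S$. Over the problems for which $\operatorname{Cov}\nabla c^i(w^*)$ is a multiple of $S$, the minimax excess risk is $o(\eta G^2)$ as $\eta\lambda\to0$ and $k\to\infty$.*

Appendix E gives the proof. We can now state the main theorem, which is proved in Appendix F.

**Theorem 7** *Under (1), for every $k\ge1$,*
$$\mathcal E_1(\infty)\asymp\eta G^2\big(k^{-2/5}+\eta\lambda\big),$$
*whereas the worst-case excess risk of averaging on the line is $\asymp\eta G^2$. For every $d\ge2$ and $M\in[0,\infty]$,*
$$\mathcal E_d(M)\asymp\frac{\eta G^2}k+\min\Big\{\eta G^2,\ \frac{\eta^2M^2G^4}{\lambda^3}\Big\},$$
*and averaging attains this rate. Both minimax rates remain valid if problems are restricted to finite datasets.*

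### 2.4 Discussion of the Bounds

Fix $\lambda,G$ and a target excess risk $\varrho$. On the line, Algorithm 2 can use $\eta\asymp\sqrt\varrho$ and $k\asymp\varrho^{-5/4}$. Each machine then takes $O(\varrho^{-1/2}\log(1/\varrho))$ steps, roughly the square root of what averaging needs. In the plane with $M=\infty$, no reducer and no number of machines improves on one machine by more than a constant factor in the worst case.

The scope of these results is as follows. We do not track the dependence on $\kappa$. The hard problems depend on $\eta$, and the planar ones use general convex losses rather than losses of a linear predictor. Runs much shorter than (1) are not covered: after one step, for example, the output reveals a gradient.

## 3 Conclusion

Averaging discards useful information on the line. From dimension two on it is minimax optimal, because in the worst case the stationary distribution does not determine the minimizer any more precisely than its mean does. Improving on it then requires a different map stage, or side information such as the shape of the noise covariance.

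## A Proof of Lemma 2

All appendices use standard units. If $\|x\|\le1/\epsilon$, then $\|\phi(x)\|\le(1-\tau)/\epsilon+\epsilon=1/\epsilon$. Since $\|\nabla F^i(0)\|\le1/\epsilon$, strong convexity bounds $x^*$ and smoothness bounds the gradients. On the ball,
$$\mathbf E\|\phi(x)-x^*\|^2\le(1-2\tau)\|x-x^*\|^2+4\kappa^2\tau,$$
which gives the second moment. Applying the same maps to $0$ and to $X$ leaves them within $(1-\tau)^T/\epsilon\le(\tau/k)^7$.

Stationarity gives $\mathbf E\nabla F(X)=0$. Expanding $\nabla F$ around $\mathbf EX$ yields $\|\mathbf EX-x^*\|\le\|\nabla F(\mathbf EX)\|\le\mu\kappa^2$. Also $\|\mathbf EX-x^*\|\le\sqrt2\kappa$, and an average of $k$ copies has variance at most $2\kappa^2/k$. The risk bound follows from $F(x)-F(x^*)\le\frac\kappa2\|x-x^*\|^2$. ∎

We will use the decomposition
$$\phi(x)=x-\epsilon\xi-\tau h(x),\qquad \xi=\epsilon\nabla F^i(x^*),\quad h=\nabla F^i-\nabla F^i(x^*), \tag{3}$$
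in which $\mathbf E\xi=0$ and $\|\xi\|\le2\kappa$.

## B Proofs of Theorems 3 and 4: Locating the Mode

Translate so that $x^*=0$. Then $h(x)/x\in[1,\kappa]$ and $|\tau h(X)|\le2\kappa\epsilon$.

Integrating $\operatorname{sinc}^{(n)}t=\frac12\int_{-1}^1(iu)^ne^{iut}du$ by parts gives $|\operatorname{sinc}^{(n)}t|\le\min\{1,2/|t|\}$. By the Leibniz rule and $\sin^4+\cos^4\ge\frac12$, uniformly in $n$,
$$K(t)\asymp(1+|t|)^{-4},\qquad|K^{(n)}(t)|\lesssim4^nK(t). \tag{4}$$

**Proof of Theorem 3** Let $\sigma^2=\mathbf E\xi^2$. Taylor's formula with integral remainder gives a random variable $\xi^*$, with $|\xi^*|\le2\kappa$, such that for all smooth $g$,
$$\mathbf Eg(x-\epsilon\xi)-g(x)=\tfrac12\tau\sigma^2(\mathcal Ag'')(x),\qquad \mathcal Ag:=\mathbf Eg(\cdot-\epsilon\xi^*).$$
We invert $\mathcal A$ on the kernel. Bounding an $n$th difference by an $n$th derivative and using (4),
$$|(I-\mathcal A)^nK_\ell|\lesssim(8\kappa\epsilon/\ell)^n(1+n)^4K_\ell.$$
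For $C_1$ large, the series $\tilde K=\sum_{n\ge0}(I-\mathcal A)^nK_\ell$ therefore converges, as do its derivatives. It satisfies $\mathcal A\tilde K=K_\ell$ and
$$\tfrac12K_\ell(t)\le\tilde K(t+u)\le2K_\ell(t)\quad\text{for }|u|\le4\kappa\epsilon. \tag{5}$$

Choose $g$ with $g'=\tilde K(\cdot-y)$. Split the identity $\mathbf E[g(\phi(X))-g(X)]=0$ at the point $X-\epsilon\xi$. The noise part equals $-\frac12\tau\sigma^2f'(y)$. Applying the mean value theorem and (5) to the drift part gives
$$-\tfrac12\sigma^2f'(y)=\mathbf E[H\,X\,K_\ell(X-y)] \tag{6}$$
for a random variable $H\in[\frac12,2\kappa]$.

By (4), each interval of length $\ell$ has probability $O(\ell f_{\max})$. Since $\Pr(|X|\le2\kappa)\ge\frac12$, we get $f_{\max}\gtrsim1$. Summing over such intervals also gives $\mathbf E[|X-y|K_\ell(X-y)]\lesssim\ell f_{\max}$.

For $y>0$, the right side of (6) is thus at least $\frac12yf(y)-O(\ell f_{\max})$. As $\sigma^2\le4\kappa^2$, for a large $C_2$ we obtain
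$$-f'(y)\gtrsim yf_{\max}\quad\text{whenever }y\ge C_2\ell\text{ and }f(y)\ge f_{\max}/2.$$
In particular, beyond $C_2\ell$ the function $f$ cannot reach the level $f_{\max}/2$ from below. So for $y\ge2C_2\ell$, either $f(y)<f_{\max}/2$, or the derivative bound holds throughout $[C_2\ell,y]$ and can be integrated. Both cases give the claim. Negative $y$ is symmetric. ∎

**Proof of Theorem 4** Let $\hat x$ be the output, $\bar x$ the average, and $\hat f$ the empirical version of $f$. It suffices to show $\mathbf E\hat x^2\lesssim\ell^2$. Since $|\hat x|\le|\bar x|+4\kappa$, we have $\mathbf E\hat x^2\lesssim1$, so we may assume $2C_2\ell\le1$. A maximizer $y_0$ of $f$ then has $|y_0|\le1$.

If $|\bar x|>3\kappa$, then $\hat x^2\lesssim(\bar x-\mathbf EX)^2$, so this event contributes $O(1/k)$. Otherwise $y_0$ is feasible and $|\hat x|\le7\kappa$. Put $\Delta=|\hat f-f|/f_{\max}$. By Theorem 3, either $|\hat x|\le2C_2\ell$ or
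$$\hat x^2\lesssim\Delta(y_0)+\Delta(\hat x). \tag{7}$$

For stationary samples, (4) gives $\operatorname{Var}\hat f(y)\lesssim f_{\max}/(k\ell)$ and $\operatorname{Var}\hat f'(y)\lesssim f_{\max}/(k\ell^3)$. On an interval $I$ of length $\ell$ we have $\sup_Ig^2\le2\int_I(g^2/\ell+\ell g'^2)$. Hence
$$\mathbf E\sup_I\Delta^2\lesssim1/(k\ell)\le\ell^4.$$
Passing to $T$th iterates changes $\hat f$ by $O(\tau^7/\ell^2)=O(\ell^2)$, so the bound $O(\ell^4)$ persists.

For $j\ge1$ let $\Delta_j=\Delta(y_0)+\sup\{\Delta(y):j\ell\le|y|\le(j+1)\ell\}$. If (7) holds with $\hat x$ in the $j$th of these sets, then $\hat x^2\le\hat x^4/(j\ell)^2\lesssim\Delta_j^2/(j\ell)^2$. Summing over $j$ and taking expectations gives $O(\ell^2)$. ∎

## C A Reference Chain

Two reductions apply to all our constructions.

- It suffices to have $\|\phi(0)\|\lesssim\epsilon$ in (2). Conjugating by a dilation restores the exact bound, and changes distances and $\mu$ by constant factors.
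- Extra coordinates can be given the step $x_j\mapsto(1-\tau)x_j$, so that they stay at zero.

Write $\|\cdot\|_j$ for the $C^j$ norm and $\gamma$ for the standard normal density. Let $q=1-2\tau$. Let $z$ be $\sqrt{q^{-2}-1}$ times a sum of three independent uniform variables on $[-1,1]$. Then $|z|\lesssim\epsilon$ and $\mathbf Ez^2=4\tau+O(\tau^2)$.

The *reference chain* is $x\mapsto q(x+z)$. Its stationary law is that of $\sum_{t\ge1}q^tz_t$, which has variance one and an even, compactly supported density $p$.

**Lemma 8** *We have $\|p-\gamma\|_{20}\lesssim\tau$. A shift by $u$ moves the law of $z$ by $O(|u|/\epsilon)$ in Hellinger distance, and moves $p$ by $O(|u|)$.*

**Proof** We have $\hat p(\omega)=\prod_j\operatorname{sinc}(a_j\omega)$, where $\sum a_j^2=3$ and $\max a_j^2\lesssim\tau$. At least $1/\tau$ indices satisfy $a_j^2\gtrsim\tau$. The functions $\operatorname{sinc}t$ and $e^{-t^2/6}$ differ by $O(t^4)$, and both are at most $(1+t^2/3)^{-1/2}$ in absolute value. Replacing one factor at a time gives, for some $c_0>0$,
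$$|\hat p(\omega)-e^{-\omega^2/2}|\lesssim\tau\omega^4(1+c_0\tau\omega^2)^{-1/(4\tau)}\lesssim\tau(1+|\omega|)^{-22}.$$
Fourier inversion proves the first claim.

The density of a sum of three uniforms has a Lipschitz square root, which proves the second. For the third, shift each $z_t$ by $u_t=uq^t(q^{-2}-1)$. Then $\sum q^tu_t=u$ and $\sum u_t^2\lesssim\tau u^2$, and squared Hellinger distance is subadditive over products. ∎

**Lemma 9** *Let $\nu$ be supported in $[-1,1]$, with $\|\nu\|_1$ below a small constant. Put $\Gamma(y)=\int_{-\infty}^y(p+\nu)$ and $\tilde\Gamma=\mathbf E\Gamma(\cdot-z)$. There is an increasing diffeomorphism $\psi_\nu$, equal to $y/q$ for $|y|\ge2$, with $\tilde\Gamma\circ\psi_\nu=\Gamma$. The measure with density $p+\nu$ is invariant under $x\mapsto\psi_\nu^{-1}(x+z)$. If $\nu$ is even, then $\psi_\nu$ is odd.*

**Proof** On $[-4,4]$ we have $\tilde\Gamma'\asymp1$ and $\tilde\Gamma=\Gamma+O(\tau)$. The equation therefore has a unique solution for $|y|\le3$, with positive derivative. For $|y|\ge2$ it is solved by $y/q$, because $p$ is stationary and $\int_{-\infty}^y\nu$ is constant on each side of $[-1,1]$. The equation says that a step preserves the distribution function. Oddness follows from uniqueness. ∎

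## D Proof of Theorem 5: Constructing Twins

Let $\delta\ge0$ be below a small constant. We build two planar problems, indexed by $n\in\{1,2\}$.

### D.1 Twin Diffusions

Fix $\chi\in C_c^\infty((-1,1)^2)$, odd in $x_2$ and equal to $x_2$ near the origin. Consider
$$A=\delta\int_{-\infty}^{x_2}\frac{\partial_1\chi}{\gamma(x_2)+B}\,dx_2,\qquad B=\delta\int_{-\infty}^{x_1}\frac{\partial_2\chi}{\gamma(x_1)+A}\,dx_1.$$
Near zero, the right sides define a smooth map on pairs of functions in $C^{20}([-1,1]^2)$ that are even in $x_2$. The implicit function theorem gives a solution that depends smoothly on $\delta$ and vanishes at $\delta=0$.

The formulas extend this solution to the plane. The first integrand is odd in $x_2$, so $A$ is supported in $[-1,1]^2$. The function $B$ is supported in $\{x_1\ge-1,\ |x_2|\le1\}$, and equals an even function $\nu(x_2)$ for $x_1\ge1$.

Set $\alpha=\gamma(x_1)+A$, $\beta=\gamma(x_2)+B$ and $\rho_0=\alpha\beta$. Define
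$$a=-\ln\frac{\alpha}{\gamma(x_1)},\qquad b=-\ln\frac\beta{\gamma(x_2)},\qquad V_n=n\Big(\frac{x_1^2}2+a\Big)+\frac{x_2^2}2+b,$$
and let $S_n=\operatorname{diag}(n,1)$. Since $\alpha\,\partial_1\beta=\delta\,\partial_2\chi$ and $\beta\,\partial_2\alpha=\delta\,\partial_1\chi$, direct differentiation gives
$$\rho_0\nabla V_n+S_n\nabla\rho_0=(n-1)\,\delta\,(\partial_2\chi,-\partial_1\chi). \tag{8}$$
This field is divergence free for both values of $n$. Near the origin we also have
$$\partial_1(V_2-2V_1)=-\partial_1b=\delta/\rho_0. \tag{9}$$

### D.2 Approximate Discrete Twins

Up to normalization, the common stationary density will be
$$\rho=(p(x_1)+A)(p(x_2)+B).$$
It is nonnegative and compactly supported. On $[-6,6]^2$, Lemma 8 gives $\rho\asymp1$ and $\nabla^2\ln\rho=-I+O(\delta+\tau)$.

Fix $n$. With independent copies $z,z',z''$, put
$$Q=\operatorname{diag}(q^n,q),\qquad Z=(z+(n-1)z''/q,\ z').$$
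The map $x\mapsto Q(x+Z)$ takes $n$ reference steps in the first coordinate and one in the second, so it preserves $p\otimes p$. The vector $Z$ is symmetric, with $\operatorname{Cov}Z=4\tau S_n+O(\tau^2)$.

In this subsection, $O_j(\cdot)$ bounds all derivatives of order at most $j$ in $(y,\delta)$, for $y$ in a fixed bounded set.

We first treat the half-plane $x_1\ge1$, where $b=b_\infty(x_2)$. Apply Lemma 9 to $\nu$. Since $\tilde\Gamma=\Gamma+2\tau\Gamma''+O_{16}(\tau^2)$ and $\tilde\Gamma'\asymp1$, on $[-3,3]$ we have
$$\psi_\nu(y)=y-2\tau\Gamma''/\Gamma'+O_{15}(\tau^2)=y/q+2\tau b_\infty'(y)+O_{15}(\tau^2).$$
The last remainder is odd and vanishes for $|y|\ge2$. It is therefore the derivative of a function $e=O_{15}(\tau^2)$ supported in $[-2,2]$. This function vanishes at $\delta=0$, so $\|e\|_{14}\lesssim\delta\tau^2$.

Choose a smooth $\zeta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define the gradient diffeomorphism
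$$\psi(y)=Q^{-1}y+2\tau\nabla(na+b)(y)+\nabla\big(\zeta(y_1)e(y_2)\big).$$
One step $x\mapsto\psi^{-1}(x+Z)$ changes the density $\rho$ by
$$r_1=\mathbf E\rho(\psi-Z)\det D\psi-\rho,\qquad\text{where }\textstyle\int r_1=0.$$

The residual $r_1$ is supported in $[-3,3]^2$. Indeed, for $y_1\ge3$ we have $\psi=(y_1/q^n,\psi_\nu(y_2))$, and $\rho=p\otimes(p+\nu)$ at all points involved, so Lemma 9 applies. For $y_1\le-3$ or $|y_2|\ge3$ we have $\psi=Q^{-1}y$, and $\rho=p\otimes p$ at all points involved.

Inside the square, $\psi=y+2\tau\nabla V_n+O_{14}(\tau^2)$. Taylor expansion and the symmetry of $Z$ give
$$r_1=2\tau\operatorname{div}(\rho\nabla V_n+S_n\nabla\rho)+O_7(\tau^2)=O_7(\tau^2),$$
where the last step uses $\rho=\rho_0+O_{20}(\tau)$ and (8). Since $r_1$ vanishes at $\delta=0$,
$$\|r_1\|_6\lesssim\delta\tau^2. \tag{10}$$

### D.3 Removing the Residual

Let $u$ be supported in $[-4,4]^2$, with $\|u\|_2$ small. Then $x\mapsto(\psi+\nabla u)^{-1}(x+Z)$ is again a gradient map, and it sends $\rho$ to
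$$\begin{aligned}\Psi_Z(u)&=\rho(\psi-Z+\nabla u)\det(D\psi+\nabla^2u)\\&=\Psi_Z(0)+\operatorname{div}\big(\rho_Z\operatorname{cof}(D\psi)\nabla u\big)+N_Z(u).\end{aligned}$$
Here $\rho_Z=\rho(\psi-Z)$, and the linear term has divergence form because the cofactor matrix is divergence free. Conservation of mass gives $\int N_Z(u)=0$.

By Taylor's formula, $N_Z(u)$ is a sum of terms $\Phi(y,v)v_iv_j$, with $v=(\nabla u,\nabla^2u)$ and $\Phi$ uniformly $C^6$. We use the standard product and composition inequalities [13]:
$$\|vv'\|_6\lesssim\|v\|_0\|v'\|_6+\|v\|_6\|v'\|_0,\qquad\|\Phi(\cdot,v)\|_6\lesssim1+\|v\|_6\ \text{ if }\|v\|_0\lesssim1.$$
They yield
$$\|N_Z(u)\|_0\lesssim\|u\|_2^2,\qquad\|N_Z(u)\|_6\lesssim\|u\|_2\|u\|_8. \tag{11}$$

Letting $u$ depend on $Z$ makes the linear equation underdetermined. It can then be solved algebraically, in the spirit of [12], without enlarging supports.

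**Lemma 10** *Let $\int r=0$, with $r$ supported in $[-t,t]^2$ for some $t\in[3,4]$. There are functions $L_Zr$, linear in $r$ and supported in the same square, such that*
$$\mathbf E\operatorname{div}\big(\rho_Z\operatorname{cof}(D\psi)\nabla L_Zr\big)=r,\qquad\|L_Zr\|_j\lesssim\|r\|_j/\epsilon\quad(j\le8).$$

**Proof** Let $m(y_1)=\int r\,dy_2$, and let $\omega(y_2)$ be a smooth bump on $[-1,1]$ of integral one. The field
$$J=\Big(\omega\int_{-\infty}^{y_1}m\,dy_1,\ \int_{-\infty}^{y_2}(r-m\omega)\,dy_2\Big)$$
is supported in the square, has divergence $r$, and satisfies $\|J\|_j\lesssim\|r\|_j$.

Since $\mathbf EZ=0$,
$$\Lambda:=-\mathbf E[(\nabla\ln\rho_Z)Z^\top]=D\psi\,(\nabla^2\ln\rho)(\psi)\operatorname{Cov}Z+O(\epsilon^3)$$
in $C^8([-4,4]^2)$. Thus $\Lambda/\tau$ and its inverse are bounded in $C^8$. Put
$$U=\Lambda^{-1}\operatorname{cof}(D\psi)^{-1}J,\qquad L_Zr=(Z\cdot U)/\rho_Z.$$
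Then $\mathbf E[\rho_Z\nabla L_Zr]=\mathbf E[\nabla(Z\cdot U)-(Z\cdot U)\nabla\ln\rho_Z]=\Lambda U$, which proves the identity. The norm bound follows from $\|Z\|\lesssim\epsilon$. ∎

Estimate (11) loses two derivatives, so we use a smoothed iteration of Nash–Moser type [13]. Each stage modifies a fresh fraction of the losses, so the linearization never changes.

Fix a smooth kernel supported in $[-1,1]^2$, with integral one and vanishing moments of orders $1$ to $5$. Let $\mathcal S_j$ be convolution with this kernel at scale $\Theta^{-j}$, where $\Theta\ge2$ is chosen below. For the orders we use,
$$\|\mathcal S_jr\|_{i+l}\lesssim\Theta^{lj}\|r\|_i,\qquad\|r-\mathcal S_jr\|_0\lesssim\Theta^{-6j}\|r\|_6.$$
Let $\pi_j=2^{-j-1}$ for $j\ge0$, and let $u_{0,Z}=0$. For $j\ge1$ define
$$u_{j,Z}=-\pi_j^{-1}L_Z\mathcal S_jr_j,$$
$$r_{j+1}=r_j+\pi_j\mathbf E[\Psi_Z(u_{j,Z})-\Psi_Z(0)]=r_j-\mathcal S_jr_j+\pi_j\mathbf EN_Z(u_{j,Z}).$$
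Each $r_j$ has integral zero. All supports stay in $[-4,4]^2$, because $\sum_{j\ge1}\Theta^{-j}\le1$.

Put $s_j=\|r_j\|_0/\tau$ and $t_j=\|r_j\|_6/\tau$. As long as $\|u_{j,Z}\|_2$ is small, Lemma 10 and (11) give
$$s_{j+1}\le C_0(\Theta^{-6j}t_j+2^j\Theta^{4j}s_j^2),\qquad t_{j+1}\le C_0t_j(1+2^j\Theta^{4j}s_j),$$
with $C_0\ge1$ independent of $\Theta$. Take $\Theta=2C_0$. By (10) we may assume $t_1\le\Theta^{-11}$. We claim that
$$s_j\le t_1\Theta^{5-5j},\qquad t_j\le t_1\Theta^{j-1}.$$
This holds for $j=1$. If it holds for $j$, then
$$\|u_{j,Z}\|_3\lesssim\epsilon\,2^j\Theta^{3j}s_j\lesssim\epsilon t_1\lesssim\delta\tau\epsilon, \tag{12}$$
so the recursions apply. Moreover $2^j\Theta^{4j}s_j\le\Theta^{-6}$. Hence $t_{j+1}\le\Theta t_j$ and $s_{j+1}\le\frac\Theta2\cdot2t_1\Theta^{-5j-1}$, which completes the induction.

In particular $r_j\to0$ uniformly, and telescoping gives
$$\sum_{j\ge0}\pi_j\mathbf E\Psi_Z(u_{j,Z})=\rho.$$
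Define problem $n$ by drawing $j\sim\pi$ and $Z$ independently and taking the step $\phi(x)=(\psi+\nabla u_{j,Z})^{-1}(x+Z)$. Both problems preserve $\rho$ exactly.

### D.4 The Minimizers

By (12), each step satisfies
$$\phi(x)=Q(x+Z)-2\tau Q\nabla g(\phi(x)),\qquad\text{where }\|g-(na+b)\|_3\lesssim\delta\epsilon.$$
Since $\|g\|_3\lesssim\delta$, we have $D\phi=Q+O(\delta\tau)$ and $\|\phi(0)\|\lesssim\epsilon$. The eigenvalues of $Q$ lie in $[1-4\tau,1-2\tau]$, so the derivative bounds in (2) hold. Every individual loss has an $O(\delta)$-Lipschitz Hessian.

For $\|x\|\le1$ we have $\phi(x)=x+O(\epsilon)$. The risk $F_n$ of problem $n$ therefore satisfies
$$\nabla F_n(x)=(x-\mathbf E\phi(x))/\tau=2\nabla V_n(x)+O(\tau\|x\|+\delta\epsilon).$$
Thus $\nabla F_1(0)=O(\delta)$, and the minimizer of $F_1$ is within $O(\delta)$ of the origin. At that minimizer, (9) gives
$$\partial_1F_2=\partial_1(F_2-2F_1)=2\delta/\rho_0+O(\delta\epsilon)\gtrsim\delta.$$
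Since $\nabla F_2$ is Lipschitz, the two minimizers are $\gtrsim\delta$ apart. Take $\delta$ to be a small multiple of $\min\{1,\mu\}$ and return to the original units. ∎

## E Proof of Theorem 6: Known Noise Shape

Let $W_1$ denote the Wasserstein distance. By Lemma 2, two problems with stationary laws $D,D'$ have minimizers within $W_1(D,D')+3\kappa$ of each other.

**Lemma 11** *Consider a sequence of pairs of problems in the class of Theorem 6, with $\tau\to0$ and $W_1(D,D')\to0$. Then the distance between their minimizers tends to zero.*

**Proof** It suffices to prove this along a further subsequence of any subsequence. After exchanging the problems if necessary, the covariances of $\xi$ in (3) are $\Sigma$ and $t\Sigma$ with $t\in[0,1]$. Translate the first minimizer to $0$. By compactness we may assume that $\Sigma$ and $t$ converge, that the risk gradients converge locally uniformly to $\nabla F$ and $\nabla\tilde F$, and that both laws converge weakly to a law $D_\infty$ with finite second moment.

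For $g\in C_c^\infty$, expand $\mathbf E[g(\phi(X))-g(X)]=0$ to second order and divide by $\tau$. In the limit,
$$\int\nabla F\cdot\nabla g\,dD_\infty=\tfrac12\int\operatorname{tr}(\Sigma\nabla^2g)\,dD_\infty.$$
The same holds for $\tilde F$ and $t\Sigma$, so $\int\nabla(tF-\tilde F)\cdot\nabla g\,dD_\infty=0$. The gradients grow at most linearly, so truncation and mollification allow $g=tF-\tilde F$. Hence $\nabla\tilde F=t\nabla F$ on the support of $D_\infty$. It remains to show that this support contains $0$.

Run the first chain from stationarity for $N=\lceil L/\tau\rceil$ steps. Put $\Xi_j=\epsilon(\xi_1+\dots+\xi_j)$ and $Y_j=X_j+\Xi_j$. By (3), $\|Y_{j+1}\|\le(1-\tau)\|Y_j\|+\kappa\tau\|\Xi_j\|$. Therefore
$$\|X_N\|\le e^{-L}\|X_0\|+(\kappa+1)\max_{j\le N}\|\Xi_j\|.$$
For fixed $L$, Donsker's theorem shows that the maximum is below $e^{-L}$ with probability bounded away from zero. Independently, $\|X_0\|\le2\kappa$ with probability at least $\frac12$. So every closed ball around $0$ of positive radius has positive $D_\infty$-measure. ∎

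To define the reducer, fix a countable subfamily whose stationary laws are $W_1$-dense among those of the class. Select a member whose law is closest, up to $1/k$, to the empirical law $\hat D$ of the outputs, and return its minimizer. Its law is within $2W_1(\hat D,D)+1/k$ of the true law $D$.

We have $\mathbf EW_1(\hat D,D)^2\to0$ uniformly as $k\to\infty$. Indeed, by Lemma 2, moving the mass at distance more than $L$ from $x^*$ to $x^*$ has mean squared cost $O(L^{-2}+k^{-1})$. The remaining ball can be partitioned into finitely many small cells, whose empirical frequencies converge uniformly.

By Lemma 11, the error tends to zero in probability, uniformly over the class. It is also at most $2W_1(\hat D,D)+1+3\kappa$, so it tends to zero in mean square. ∎

## F Proof of Theorem 7: Assembling the Bounds

The upper bounds are Lemma 2 and Theorem 4. For the lower bounds we use Le Cam's two-point method.

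Call a problem *regular* if, with probability at least $\frac12$, its step has the form $\Phi(x+\mathbf z)$, where the coordinates of $\mathbf z$ are independent copies of $z$, independent of the possibly random map $\Phi$. The problems of Appendix D are regular, by their $j=0$ component. So are all the problems below.

**Lemma 12** *Suppose two regular problems have minimizers at distance $\Delta$, and their stationary laws satisfy $\mathrm{TV}(D^{\otimes k},D'^{\otimes k})\le\frac14$. Then every reducer has excess risk at least $\Delta^2/16$ on one of them.*

**Proof** Couple a run from $0$ to a stationary run by using the same maps. At the first step of the form $\Phi(x+\mathbf z)$ among the last $\lfloor T/2\rfloor$, couple the two values of $x+\mathbf z$ maximally instead. By Lemma 8, the runs fail to merge with probability at most
$$2^{-\lfloor T/2\rfloor}+O((1-\tau)^{T/2}/\tau)\le1/(8k).$$
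The reducer's two input laws are thus within $\frac12$ in total variation. At any output, the two excess risks sum to at least $\Delta^2/4$. Integrating over the common part of the input laws proves the claim. ∎

**Dimension at least two.** Compare the reference chain with its translate by a small multiple of $k^{-1/2}$. Both have quadratic losses, and Lemmas 8 and 12 give the lower bound $1/k$. The twins of Appendix D give $\min\{1,\mu^2\}$.

**The term $\tau$ on the line.** Let $h(x)=x+x_+$ and $\varphi(x)=x-\tau h(x)$. The first problem has steps $\varphi(x+z)$. A step of the second is the composition of two independent steps of the first. On the line this is again a gradient map, with slope in $[1-4\tau,1-\tau]$. The two problems are twins.

The first minimizer $x$ solves $\mathbf Eh(x+z)=0$, and $|x|\le\mathbf Ez_+\le\frac12(\mathbf Ez^2)^{1/2}$. At this point the derivative of the second risk is
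$$\mathbf Eh(\varphi(x+z)+z')=\mathbf E[(x+z+z')_+-(x+z)_+]+O(\tau\epsilon)\gtrsim\epsilon.$$
For the last inequality, divide all variables by $(\mathbf Ez^2)^{1/2}$. The expectation becomes a fixed continuous function on $[-\frac12,\frac12]$, which is positive by the strict form of Jensen's inequality. Lemma 12 now gives the lower bound $\tau$.

**The term $k^{-2/5}$ on the line.** We realize the classical perturbation for mode estimation [11] as a stationary law of SGD. Let $C_3\epsilon\le\ell\le1$, with $C_3$ large. Fix $\omega\in C_c^\infty(-1,1)$ with $\int\omega=0$ and $\omega(t)=t^2$ for $|t|\le\frac12$. Put $g(y)=\delta\ell^3\omega(y/\ell)$, and apply Lemma 9 with $\nu=g'$. Then
$$\tilde\Gamma(\psi_\nu(y))-\tilde\Gamma(y/q)=g(y)-\mathbf Eg(y/q-z)=:\theta(y).$$
The function $\theta$ is supported in $[-2\ell,2\ell]$, and Taylor expansion gives
$$|\theta|\lesssim\tau\delta\ell,\qquad|\theta'|\lesssim\tau\delta,\qquad\theta(0)=-\delta\ell\,\mathbf Ez^2.$$
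On $[-4,4]$ we have $\tilde\Gamma'\asymp1$ and $|\tilde\Gamma''|\lesssim1$. The defining identity for $\theta$ and its derivative therefore show that $\psi_\nu=y/q+\tau h(y)$, where now $|h|\lesssim\delta\ell$, $|h'|\lesssim\delta$ and $|h(0)|\gtrsim\delta\ell$.

For a small constant $\delta$, the maps $\phi(x)=\psi_\nu^{-1}(x+z)$ thus form a problem, and
$$F'(0)=q\,\mathbf Eh(\phi(0))=qh(0)+O(\delta\epsilon).$$
Its minimizer satisfies $|x^*|\gtrsim\delta\ell$, while the reference minimizer is $0$. The $\chi^2$ divergence between the stationary laws is $\int g'^2/p\lesssim\delta^2\ell^5$. Taking $\ell=k^{-1/5}$ in Lemma 12 gives the lower bound $k^{-2/5}$. If $k^{-1/5}<C_3\epsilon$, the lower bound $\tau$ already suffices.

Taking $\ell=1$ instead gives a problem with $|x^*|\gtrsim1$ and stationary mean $-\int g=0$. Averaging therefore has excess risk $\gtrsim1$ for every $k$.

**Finite datasets.** Draw a dataset of $m$ independent losses from either member of a hard pair. It belongs to the same class, since in each construction the required bounds hold for every individual loss. With probability at least $1-(kT)^2/m$ no index is sampled twice, and then the outputs have the same law as under the original problem. By strong convexity, the mean squared distance from the dataset's minimizer to $x^*$ is $O(1/(\tau m))$. Letting $m\to\infty$ in the proof of Lemma 12 gives the same lower bounds.

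Multiplying all risks by $\eta G^2$ completes the proof. ∎
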